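# Zero-Error ε-Trajectory Tracking on Curved Surfaces: An Asymptotically Sharp Limit for Almost Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-error ε-trajectory tracking, a point a distance ε ahead of a unicycle is steered onto the corresponding point ahead of a reference. This paper asks when the vehicle then converges from every initial heading but one, and how the answer depends on the ground. The ground is a complete surface whose Gaussian curvature $K$ is bounded together with its derivatives. The ε-point is placed along a geodesic, the references move forward with bounded path curvature, and the ε-point is assumed to converge. For small ε, all such references are tracked almost globally if and only if $K$ is constant. Otherwise there is a critical path curvature, asymptotic to $74.39\ldots/(\epsilon^{7}\sup|\nabla K|^{2})$ as $\epsilon\to0$. Closed references with curvature of this order are constructed on which the ε-point tracks perfectly while the vehicle is attracted to a false orbit. An explicit sufficient condition for fixed ε is also given.

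**Keywords:** nonholonomic systems, trajectory tracking, partial feedback linearization, region of attraction, bicycle monodromy.

## 1 Introduction

A wheeled vehicle cannot slide sideways, but a point ahead of its axle can be moved in any direction. Controlling such an ε-point gives linear error dynamics and leaves a position error of ε [1]. Ferrin, Droge and Christensen [2] removed this error by shifting the reference forward as well. In their method the heading receives no feedback. The vehicle and the reference end up as two trailers on one hitch, and the method succeeds when the trailers line up. Their Lyapunov argument is set in the plane and applies while the heading is within $\pi/2$ of the direction of the hitch. It is natural to ask what happens to the other headings, and whether it matters that the ground is flat.

The closest results come from the geometry of bicycle tracks. Foote [3] proved that, in the plane, the map from the initial to the final heading of a trailer is a Möbius transformation. Such a map has at most one attracting fixed point; see also [4,5]. Howe, Pancia and Zakharevich [6] proved the same on the sphere and the hyperbolic plane. For variable curvature, Madsen and Markvorsen [7] described trailers by Jacobi fields and obtained decay estimates when the hitch follows a geodesic. Other controllers have been designed for tracking on the sphere [8] and for locally stable path following on embedded surfaces [9]. These works do not determine the region of attraction of ε-trajectory tracking when the curvature of the ground varies.

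The first contribution of this paper is a convergence guarantee on complete surfaces with $K$ and its derivatives bounded. Let $G=\sup|\nabla K|$, and let $\kappa_r$ be the geodesic curvature of a forward reference. If $\epsilon^2|K|\le1$ and $G\epsilon^3(1+\epsilon\sup|\kappa_r|)\le0.9$, then exactly one initial heading fails for each convergent motion of the ε-point. The case $G=0$ is essentially a consequence of [3,6].

The second and main contribution is the exact limit of the method when $G>0$ and $\epsilon\to0$. The condition above allows path curvatures of order $\epsilon^{-4}$. The true threshold is asymptotic to $C_*/(G^2\epsilon^7)$, where

$$
C_*=\frac{72\,\mathrm e^2}{\pi^2\Lambda}=74.39\ldots,\qquad \Lambda=\max_{s>0}\frac{\sin^2 s}{s}=0.7246\ldots \tag{1}
$$

Beyond the threshold, a closed reference can have attracting false orbits. At large multiples of it there can be arbitrarily many, and an arbitrarily large fraction of the headings can fail. For short trailers, this also gives a converse to the Möbius theorems of [3,6].

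Section 2 sets up the model. Section 3 proves the convergence results. Section 4 constructs the references on which tracking fails, and Section 5 concludes. The Jacobi field calculations are in the appendices.

## 2 Preliminaries

This section describes the vehicle, the tracking law and the notion of convergence.

### 2.1 Kinematic Model

Throughout, $S$ is a smooth, complete, connected, oriented Riemannian surface on which $K$ and each of its covariant derivatives are bounded. Every closed oriented surface qualifies. The look-ahead distance always satisfies

$$\epsilon^2\sup|K|\le1 .$$

Multiplication by $i$ rotates a tangent vector through $\pi/2$, and $D/dt$ is the covariant derivative. A unicycle with position $x$ and unit heading $\xi$ obeys

$$
\dot x=v\,\xi,\qquad \frac{D\xi}{dt}=\omega\, i\xi. \tag{2}
$$

The inputs are unconstrained, so the vehicle may reverse. A *reference* is a solution $(x_r,\xi_r)$ on $t\ge0$ with continuous inputs, with $0<\inf v_r\le\sup v_r<\infty$, and with bounded path curvature $\kappa_r=\omega_r/v_r$.

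### 2.2 Tracking Method

Let $\gamma(s)=\exp_x(s\epsilon\xi)$ for $0\le s\le1$. The ε-point is $q=\gamma(1)$, and $T$ is the unit tangent of $\gamma$ at $q$. The map $(x,\xi)\mapsto(q,T)$ is the time-ε geodesic flow. It is bi-Lipschitz, so $(q,T)$ can serve as the state. Let

$$
f_{ss}+\epsilon^2K(\gamma(s))f=0,\quad f(0)=0,\quad f_s(0)=1,\qquad j=f(1),\quad \lambda=\frac{f_s(1)}{f(1)}. \tag{3}
$$

Both $j$ and $\lambda$ are regarded as functions of $(q,T)$, and both equal $1$ in the plane. As in [7], the variation of $\gamma$ is a Jacobi field, which gives

$$
\dot q=vT+\epsilon j\omega\, iT,\qquad \frac{DT}{dt}=\lambda j\omega\,iT=\frac{\lambda}{\epsilon}\langle\dot q,iT\rangle\, iT. \tag{4}
$$

Appendix A shows that

$$
\sin1\le j\le\sinh1,\qquad \lambda\ge\cot1,\qquad |V\lambda|\le0.14\,G\epsilon^3, \tag{5}
$$

where $V$ differentiates with respect to the angle of $T$. Since $j>0$, the point $q$ can be moved freely. The vector $T$ then follows the trailer equation in (4).

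The *ε-trajectory* $q_r$ is the ε-point of the reference. A $C^1$ curve $q$ *approaches* $q_r$ if, for large $t$,

$$q=\exp_{q_r}\eta\qquad\text{with}\qquad|\eta|+|D\eta/dt|\to0.$$

With acceleration inputs and a smooth reference, this is achieved by imposing a stable linear second-order equation on $\eta$. In the plane that is the controller of [1,2], and it works globally. On a general surface it works for small initial errors of the ε-point. In both cases the motion of $q$ is independent of $T$.

### 2.3 Almost Global Tracking

**Definition 1.** A reference is *tracked almost globally* if, for every curve $q$ that approaches $q_r$, exactly one initial direction $T(0)$ fails to give $\operatorname{dist}\big((x,\xi),(x_r,\xi_r)\big)\to0$. The *critical curvature* $\kappa_{\rm crit}(\epsilon)$ is the supremum of the numbers $\bar\kappa$ such that every reference with $|\kappa_r|\le\bar\kappa$ is tracked almost globally.

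One exception must be allowed. On a straight reference, for example, a vehicle that faces the reference is pushed backward forever. For an almost globally tracked reference, the failing initial states form a graph over the region of attraction of the point controller, so they have measure zero there.

## 3 Almost Global ε-Trajectory Tracking

Section 3.1 reduces the problem to a scalar equation. Section 3.2 gives a convergence test for fixed ε, and Section 3.3 sharpens it as $\epsilon\to0$. Following [2], the motion with $q=q_r$ is called the *pulling phase*, and the approach of $q$ to $q_r$ is called the *driving phase*.

**Table 1.** Frequently used variables.

| Variable | Description |
|---|---|
| $\tau$ | Arc length of the reference divided by ε; a prime denotes $d/d\tau$ |
| $c=\epsilon\kappa_r$ | Scaled path curvature |
| $\theta$ | Angle from $T_r$ to $T$ |
| $z$ | Error coordinate; $z=\infty$ is perfect tracking and $z=0$ is $T=-T_r$ |
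| $\psi$ | Heading of the reference in a parallel frame |
| $\phi$ | Phase, defined in Section 3.3 |

### 3.1 The Two-Trailer Equation

Write $j=j(q_r,T_r)$, $\lambda(\theta)=\lambda(q_r,\mathrm e^{i\theta}T_r)$ and $\lambda^*=\lambda(x_r,-\xi_r)$, and set

$$z=\frac{\cot(\theta/2)}{j}.$$

The half-angle substitution is standard [4,6]. The factor $1/j$ cancels a term proportional to $cz$, which would be large on sharply turning references.

**Lemma 1.** *In the pulling phase,*

$$
z'=Az+c\,b, \tag{6}
$$

*where $A$ and $b$ are the following smooth functions on the circle:*

$$
A=\lambda^*+\lambda(\theta)-\lambda(0),\qquad
b=\lambda(\theta)-\frac{\lambda(\theta)-\lambda(0)-\lambda_\theta(0)\sin\theta}{1-\cos\theta}. \tag{7}
$$

*Proof.* By (4), $q_r'=\epsilon(T_r+cj\,iT_r)$. Subtracting the turning rates of $T$ and $T_r$ gives

$$\theta'=-\lambda(\theta)\sin\theta+cj\big(\lambda(\theta)\cos\theta-\lambda(0)\big).$$

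For $w=\cot(\theta/2)=\sin\theta/(1-\cos\theta)$ we have $dw/d\theta=-1/(1-\cos\theta)$. Hence

$$w'=\lambda(\theta)w+cj\big(b-\lambda_\theta(0)w\big).$$

Appendix A shows that

$$(\log j)'=\lambda(0)-\lambda^*-cj\,\lambda_\theta(0), \tag{8}$$

and (6) follows for $z=w/j$. The numerator in (7) vanishes to second order at $\theta=0$, so $b$ is smooth. ∎

When $K$ is constant, (6) is the linear equation $z'=\lambda(z+c)$. In general, the separation of nearby solutions is measured by

$$
\Gamma(\tau_1,\tau_2)=\log\frac{\partial z(\tau_2)}{\partial z(\tau_1)}=\int_{\tau_1}^{\tau_2}\partial_z(Az+cb)\,d\tau .
$$

### 3.2 Stability for a Fixed ε

A vehicle that fails to converge has bounded $z$. If solutions of (6) separate exponentially, only one of them can stay bounded. The next lemma makes this precise and includes the driving phase.

**Lemma 2.** *Suppose there are constants $\gamma_0>0$ and $C$ such that $\Gamma(\tau_1,\tau_2)\ge\gamma_0(\tau_2-\tau_1)-C$ for every solution of (6) and all $\tau_2\ge\tau_1\ge0$. Then the reference is tracked almost globally.*

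*Proof.* Let $q$ approach $q_r$. For large $\tau$, define $\theta$ after parallel transporting $T$ to $q_r$ along the geodesic determined by $\eta$. The transported velocity of $q$ differs from that of $q_r$ by $o(1)$. The transport adds a turning rate $O(|\eta|)$ that does not depend on $\theta$, and $\lambda$ has bounded derivatives. Thus $\theta$ obeys the equation of the pulling phase plus a term that tends to zero in $C^1$ of the circle.

Near $\theta=0$, the variable $u=1/z$ satisfies $u'=-Au-cbu^2+o(1)$. At $\theta=0$ we have $A=\lambda^*\ge\cot1>1/2$. Hence, for some $u_0>0$,

$$|u|'\le-\tfrac12|u|+o(1)\qquad\text{when }|u|\le u_0.$$

After some time $\tau_0$, solutions cross the boundary of the arc $|u|\le u_0$ strictly inward, and every solution in this arc converges to $\theta=0$.

Consider the values $z(\tau_0)$ in $B=[-1/u_0,1/u_0]$. Those that eventually leave $B$ through the top and those that leave through the bottom form disjoint, nonempty, relatively open sets. Since $B$ is connected, some solution stays in $B$. This solution does not converge.

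Suppose two solutions stay in $B$. Then so do all solutions between them. Choose $L$ with $\gamma_0L-C\ge\log4$. By Gronwall's inequality, on every sufficiently late interval of length $L$ the perturbed flow has derivative at least $2$ along these solutions. Their gap therefore doubles repeatedly, which is impossible in $B$.

Finally, the flow from time $0$ to $\tau_0$ is a bijection of circles, so exactly one $T(0)$ fails. ∎

**Theorem 1.** *Let $S$ be as in Section 2.1. A reference is tracked almost globally under the following assumptions:*

*i) $\epsilon^2\sup|K|\le1$;*

*ii) $G\epsilon^3\,(1+\epsilon\sup|\kappa_r|)\le0.9$.*

*In particular, if $K$ is constant and i) holds, every reference is tracked almost globally.*

*Proof.* Since $\partial_z=-j(1-\cos\theta)\partial_\theta$, differentiating (7) gives

$$
\begin{aligned}
\partial_z(Az)&=\lambda^*+\lambda(\theta)-\lambda(0)-\lambda_\theta(\theta)\sin\theta,\\
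b_z&=j\big[\lambda_\theta(\theta)\cos\theta+\lambda_\theta(0)-(\lambda(\theta)-\lambda(0))\cot(\theta/2)\big].
\end{aligned}
$$

Take $|\theta|\le\pi$, so that $|\theta\cot(\theta/2)|\le2$. By (5),

$$
\partial_z(Az+cb)\ge\cot1-0.14\,G\epsilon^3\big(\pi+1+4|c|\sinh1\big)\ge0.64-0.66\,G\epsilon^3(1+|c|)>0.04 .
$$

Lemma 2 completes the proof. ∎

### 3.3 The Critical Curvature

The preceding proof bounds $cb_z$ pointwise, but most of this term cancels over time. Picture the reference spinning almost on the spot, so that $z$ runs from large negative to large positive values. One such passage changes $\Gamma$ by only $O(\epsilon^3)$, however fast it is made.

The change depends on the heading of the reference at the moment when $z=0$, and spinning straight back undoes it. To keep the change, the reference must travel far enough between passages to shift that heading by an amount of order one. This takes a time of order $|c|^{-1/2}$. The resulting contraction rate, of order $\epsilon^3|c|^{1/2}$, competes with an expansion rate of $1$. The two balance when $|c|$ is of order $\epsilon^{-6}$.

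**Theorem 2.** *Let $S$ be as in Section 2.1, with $G>0$. Then, with $C_*$ as in (1),*

$$\lim_{\epsilon\to0}\ \epsilon^7\kappa_{\rm crit}(\epsilon)=\frac{C_*}{G^2}.$$

The lower bound is proved here and the upper bound in Section 4. From now on ε is small. Constants in $O(\cdot)$ depend on $S$ and on parameters declared fixed, but not on the reference. Lemmas 1, 3 and 4 only require $c$ to be piecewise continuous.

Choose a parallel unit field $E$ along $x_r$. Define $\psi(\tau)\in\mathbb R$ and $a(\tau)\in\mathbb C$ by

$$\xi_r=\mathrm e^{i\psi}E,\qquad \frac{\epsilon^3}{12}\nabla K(x_r)=aE.$$

Then $\psi'=c$, $|a|\le G\epsilon^3/12$ and $a'=O(\epsilon^4)$.

Formula (7) makes sense for every heading at $x_r(\tau)$, so $A$ and $b$ can be regarded as functions of three independent variables $(\tau,\psi,z)$. Put $\langle z\rangle=1+|z|$ and $h(z)=-2i/(z-i)^2$. Appendix B shows that

$$
\begin{gathered}
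A,\ b,\ \partial_z(Az)=1+O(\epsilon^2),\qquad b_\tau=O(\epsilon^3),\qquad b_{z\tau}=O(\epsilon^4\langle z\rangle^{-2}),\\
b_z=\operatorname{Re}\big(\bar a\mathrm e^{i\psi}h\big)+O(\epsilon^4\langle z\rangle^{-2}),\qquad
b_{zz}=\operatorname{Re}\big(\bar a\mathrm e^{i\psi}h_z\big)+O(\epsilon^4\langle z\rangle^{-3}).
\end{gathered} \tag{9}
$$

These remainders cannot be dropped from (6), because they are multiplied by $c$. The spinning motion is therefore removed exactly. Let $Z(\tau,\alpha,\phi)$ solve

$$\partial_\alpha Z=b(\tau,\alpha,Z),\qquad Z(\tau,\phi,\phi)=0 .$$

By (9), $\int_{\mathbb R}|b_z(\tau,\alpha,Z)|\,d\alpha=O(\epsilon^3)$. The equation for $Z$ and its variational equations then give

$$
Z=(\alpha-\phi)(1+O(\epsilon^2)),\qquad Z_\phi=-1+O(\epsilon^2),\qquad Z_\tau=O(\epsilon^3|\alpha-\phi|). \tag{10}
$$

Define the *phase* $\phi(\tau)$ of a solution by $z=Z(\tau,\psi,\phi)$. It is the heading to which the reference would have to spin in order to face the vehicle. Differentiating this relation, the terms containing $c$ cancel against (6), leaving

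$$
\phi'=\frac{Az-Z_\tau}{Z_\phi}=-z\,(1+O(\epsilon^2)). \tag{11}
$$

The next lemma compares the two ends $\psi\to\pm\infty$ of the spinning motion. This is the idea behind the Mather invariant of an interval map (see [10]), and its leading term is an integral of Melnikov type [11].

**Lemma 3.** *Along every solution of (6) there is a function $g(\tau)$ such that*

$$
\Gamma(\tau_1,\tau_2)=(1+O(\epsilon^2))(\tau_2-\tau_1)-\int_{\tau_1}^{\tau_2}g\,d\tau+O(\epsilon^3), \tag{12}
$$

$$
g=\Big[\frac{2\pi}{\mathrm e}\operatorname{Re}\big(\bar a\mathrm e^{i\phi}\big)+O(\epsilon^4)\Big]\,|\phi'|. \tag{13}
$$

*Moreover, on every interval $I$ on which $z\neq0$,*

$$
\int_I g\,d\tau=O(\epsilon^3+\epsilon^4|I|). \tag{14}
$$

*Proof.* Let

$$P(\tau,\psi,\phi)=\int_\phi^\psi b_z\big(\tau,\alpha,Z(\tau,\alpha,\phi)\big)\,d\alpha,\qquad p_\pm(\tau,\phi)=P(\tau,\pm\infty,\phi).$$

By (9) and (10),

$$P=O(\epsilon^3),\qquad P_\tau=\int_\phi^\psi(b_{z\tau}+b_{zz}Z_\tau)\,d\alpha=O(\epsilon^4),$$

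and the same bounds hold for $p_\pm$. For $\sigma=\operatorname{sign}z$,

$$P_\phi-\partial_\phi p_\sigma=-\int_\psi^{\sigma\infty}b_{zz}Z_\phi\,d\alpha=O(\epsilon^3\langle z\rangle^{-2}).$$

Using (11), the derivative of $P$ along the solution is therefore

$$P'=cb_z+\partial_\phi p_\sigma\,\phi'+O(\epsilon^3). \tag{15}$$

Where $z=0$ we have $\phi'=0$, and (15) holds with either sign.

To evaluate $\partial_\phi p_\sigma$, substitute $\alpha=\phi+s$, apply (9) and (10), and integrate by parts:

$$
\begin{aligned}
\partial_\phi p_\sigma&=-b_z(\tau,\phi,0)+\int_\phi^{\sigma\infty}b_{zz}Z_\phi\,d\alpha\\
&=-\operatorname{Re}\Big(\bar a\mathrm e^{i\phi}\Big[h(0)+\int_0^{\sigma\infty}\mathrm e^{is}h_z(s)\,ds\Big]\Big)+O(\epsilon^4)\\
&=2\operatorname{Re}\big(\bar a\mathrm e^{i\phi}M_\sigma\big)+O(\epsilon^4),\qquad M_\sigma=\int_0^{\sigma\infty}\frac{\mathrm e^{is}}{(s-i)^2}\,ds .
\end{aligned}
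$$

The residue at $s=i$ gives $M_+-M_-=-2\pi/\mathrm e$. The substitution $s\to-s$ gives $M_-=-\overline{M_+}$. Thus $M_\sigma=-\sigma\pi/\mathrm e+i\nu$ for a single real number $\nu$.

Set

$$R=2\nu\operatorname{Re}(\bar a\mathrm e^{i\phi}),\qquad g=\partial_\phi(p_\sigma-R)\,\phi'.$$

Since $\phi'=-\sigma|\phi'|$, formula (13) follows. Since $R=O(\epsilon^3)$ and $R_\tau=O(\epsilon^4)$, equation (15) becomes

$$cb_z=(P-R)'-g+O(\epsilon^3).$$

Adding $\partial_z(Az)$ and integrating gives (12). Finally, $g=(p_\sigma-R)'+O(\epsilon^4)$ while $\sigma$ is constant, which gives (14). ∎

Put $\mu=\pi G\epsilon^3/(6\mathrm e)$. Then

$$\frac{2\pi}{\mathrm e}|a|\le\mu,\qquad \frac{2}{\Lambda\mu^2}=\frac{C_*}{G^2\epsilon^6}.$$

**Lemma 4.** *Fix $\rho>0$, and suppose $|c|\le\bar c=2\rho^2/(\Lambda\mu^2)$. Then every solution of (6) satisfies*

$$\big|\Gamma(\tau_1,\tau_2)-(\tau_2-\tau_1)\big|\le(\rho+O(\epsilon))(\tau_2-\tau_1)+O(\epsilon^3).$$

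*Proof.* By (12), it suffices to bound $\int g$. The function $g$ vanishes where $z=0$, so decompose the rest of $[\tau_1,\tau_2]$ into its component intervals. At most two of them contain an endpoint, and (14) handles these. Let $I$ be any other component and let $L$ be its length. Then $z$ vanishes at both ends of $I$. We show that

$$\Big|\int_Ig\,d\tau\Big|\le(\rho+O(\epsilon))L. \tag{16}$$

If $L\ge N\epsilon^3$ for a sufficiently large constant $N$, this follows from (14).

Suppose $L<N\epsilon^3$. Then (6) gives $|z|=O(\bar c\epsilon^3)$ on $I$, and hence $|z'|\le(1+O(\epsilon^2))\bar c$. By (11), the phase moves monotonically through an interval whose length $2s$ satisfies

$$2s\le(1+O(\epsilon^2))\frac{\bar cL^2}{4}=O(1).$$

The integral of $\mathrm e^{i\phi}\,d\phi$ over this interval has modulus $2|\sin s|\le2\sqrt{\Lambda s}$. Freezing $a$ in (13) gives

$$
\Big|\int_Ig\,d\tau\Big|\le2\mu\sqrt{\Lambda s}+O(\epsilon^4s)\le(1+O(\epsilon))\,\mu\sqrt{\frac{\Lambda\bar c}{2}}\;L=(1+O(\epsilon))\rho L .
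$$

This proves (16). Summing over the components proves the lemma. ∎

For fixed $\rho<1$ and small ε, Lemma 4 supplies the hypothesis of Lemma 2 for every reference with $|\kappa_r|\le\rho^2C_*/(G^2\epsilon^7)$. Letting $\rho\to1$ gives

$$\liminf_{\epsilon\to0}\epsilon^7\kappa_{\rm crit}(\epsilon)\ge C_*/G^2.$$

## 4 Closed References with False Orbits

This section constructs references that attain the bound in Lemma 4. For a closed reference, let $\Pi:\mathbb R\to\mathbb R$ send the initial value of $z$ to its value after one lap of the pulling phase. A fixed point of $\Pi$ is called a *false orbit*. It is a periodic motion of the vehicle, different from the reference, whose ε-point tracks with zero error.

### 4.1 Generating the Reference

**Theorem 3.** *Let $S$ be as in Section 2.1. Fix $\rho>0$ and a point $x_0$ with $G_0=|\nabla K(x_0)|>0$. For all small ε there are smooth closed references through $x_0$ such that, as $\epsilon\to0$:*

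*i) $\sup|\kappa_r|\le(\rho^2+o(1))\,C_*/(G_0^2\epsilon^7)$;*

*ii) $\Pi$ converges in $C^1$ on compact sets to the time-one map of*

$$y'=y-\rho\sin y. \tag{17}$$

*Proof.* Let $\mu_0=\pi G_0\epsilon^3/(6\mathrm e)$ and $\bar c=2\rho^2/(\Lambda\mu_0^2)$. Let $\beta=1.1655\ldots$ attain the maximum in (1), so that $\sin\beta=\sqrt{\Lambda\beta}$. Start at $x_0$ with $E(0)$ pointing along $\nabla K$ and with $\psi(0)=\beta$. For $0\le\tau\le2$, formula (13) reads

$$g=\big[\mu_0\cos\phi+O(\epsilon^4)\big]|\phi'|. \tag{18}$$

#### Alternating Swings

The reference is built around the solution $z_0$ with $z_0(0)=0$. Denote its phase by $\phi_0$, and put $\tau_0=0$.

Suppose that at time $\tau_k$ we have $z_0=0$ and $\psi=\phi_0=\sigma\beta$, where $\sigma=(-1)^k$. Apply $c=\sigma\bar c$ for a time $d=O(\epsilon^3)$, and then apply $c=-\sigma\bar c$ until $z_0$ vanishes again. Call this a *swing*.

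During a swing, $z_0'=c(1+O(\epsilon^2))$. Thus $z_0$ returns to zero transversally after a time $2d(1+O(\epsilon^2))$. By (11), the phase changes by $-\sigma\bar cd^2(1+O(\epsilon^2))$. This change is continuous in $d$, so $d$ can be chosen to make it exactly $-2\sigma\beta$. The next swing can then begin, and

$$
\rho\,(\tau_{k+1}-\tau_k)=2\rho\sqrt{2\beta/\bar c}\,(1+O(\epsilon^2))=2\mu_0\sin\beta\,(1+O(\epsilon^2)). \tag{19}
$$

Stop at the first even $n$ with $\tau_n\ge1$. Then $n=O(\epsilon^{-3})$, $\tau_n=1+O(\epsilon^3)$ and $\psi(\tau_n)=\beta$.

#### Motion of the Other Headings

Write the phase of another solution as $\phi_0+y$, with $y(0)=y_0$ in a fixed compact interval containing $0$. By (10),

$$\frac{\partial y(\tau)}{\partial y_0}=(1+O(\epsilon^2))\,\mathrm e^{\Gamma(0,\tau)}.$$

Lemma 4, with $\rho G/G_0$ in place of $\rho$, bounds this derivative on $[0,\tau_n]$. Hence $y=O(1)$.

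By (10) and (11), $y'=O(|y|+\epsilon^2|z_0|)=O(\epsilon^{-1})$. The total variation of $y$ on one swing is therefore $O(\epsilon^2)$. Equations (18) and (19) give

$$
\begin{aligned}
\int_{\tau_k}^{\tau_{k+1}}g\,d\tau&=\mu_0\int_{-\beta}^{\beta}\cos\big(s+y(\tau_k)\big)\,ds+O(\epsilon^4)\\
&=2\mu_0\sin\beta\,\cos y(\tau_k)+O(\epsilon^4)\\
&=\int_{\tau_k}^{\tau_{k+1}}\rho\cos y\,d\tau+O(\epsilon^4).
\end{aligned}
$$

An incomplete swing contributes $O(\epsilon^3)$. Summing and using (12),

$$
\frac{\partial y(\tau)}{\partial y_0}=\exp\Big(\int_0^\tau(1-\rho\cos y)\,ds\Big)+O(\epsilon). \tag{20}
$$

Consequently,

$$\frac{\partial y(\tau)}{\partial y_0}=1+\int_0^\tau(1-\rho\cos y)\frac{\partial y}{\partial y_0}\,ds+O(\epsilon).$$

Integrating with respect to $y_0$, starting from the solution $y\equiv0$, gives

$$y(\tau)=y_0+\int_0^\tau(y-\rho\sin y)\,ds+O(\epsilon).$$

By Gronwall's inequality and (20), the map $y_0\mapsto y(\tau_n)$ is within $O(\epsilon)$ in $C^1$ of the time-one map of (17).

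At the times $0$ and $\tau_n$ we have $z_0=0$. There (10) shows that $z$, as a function of $y$, is within $O(\epsilon^2)$ of $-y$ in $C^1$. Since (17) is odd, the map $z(0)\mapsto z(\tau_n)$ has the same limit.

#### Closing the Reference

Use normal coordinates at $x_0$, and let $F$ be a coordinate function. On an arc of constant curvature $\kappa_r$, parametrized by arc length $s$,

$$\frac{d}{ds}\Big[F(x_r)+\kappa_r^{-1}dF(i\xi_r)\Big]=\kappa_r^{-1}\operatorname{Hess}F(\xi_r,i\xi_r).$$

The swings consist of $O(\epsilon^{-3})$ such arcs, with $|\kappa_r|^{-1}=O(\epsilon^7)$ and total length $O(\epsilon)$. They therefore end within $O(\epsilon^4)$ of $x_0$. The Christoffel symbols along the way are $O(\epsilon)$, and $\psi(\tau_n)=\psi(0)$. The final heading is thus within $O(\epsilon^2)$ of the initial one.

Magnify the coordinates by $\epsilon^{-2}$. The final and initial states now differ by $O(\epsilon^2)$. Take a fixed smooth figure eight through the initial state. Perturb its beginning by $O(\epsilon^2)$ in $C^2$ so that it starts at the final state, and append it to the reference.

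In the original scale, this piece has $\tau$-duration $O(\epsilon)$ and $|c|=O(\epsilon^{-1})\le\bar c$. It also has $\int c\,d\tau=o(1)$, because a figure eight has total turning zero. By (6) and (9), it changes bounded values of $z$ by $o(1)$. By Lemma 4, it contributes $O(\epsilon)$ to $\Gamma$. Its effect therefore tends to the identity in $C^1$ on compact sets.

The result is a closed $C^1$ curve that is piecewise smooth and has $|c|\le\bar c$. For fixed ε, mollify it in the coordinates. The mollified curves converge in $C^1$. Their scaled curvatures converge in $L^1$ and are bounded by $\bar c+o(1)$. By (6) and its variational equation, their lap maps converge in $C^1$ on compact sets. A sufficiently fine mollification for each ε gives i) and ii). ∎

### 4.2 Consequences

*Proof of the upper bound in Theorem 2.* For $\rho>1$, the time-one map of (17) fixes $0$ with derivative $\mathrm e^{1-\rho}<1$. For small ε, the map $\Pi$ therefore has an attracting fixed point. An interval of initial headings converges to this false orbit, so the reference is not tracked almost globally. Hence

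$$\limsup_{\epsilon\to0}\epsilon^7\kappa_{\rm crit}(\epsilon)\le\rho^2C_*/G_0^2.$$

Letting $\rho\to1$ and $G_0\to G$ completes the proof. ∎

**Corollary 1.** *Let $S$ be as in Section 2.1, with $K$ not constant. Fix an integer $N\ge1$ and $\delta>0$. For every sufficiently small ε there is a smooth closed reference with at least $N$ attracting false orbits, for which the initial directions that converge in the pulling phase lie in an arc of length less than $\delta$.*

*Proof.* Choose an integer $m\ge N$ such that $Y=2\pi m+\pi/3$ exceeds $5/\delta$, and take $\rho=2Y$. For $|k|\le m$, consider the interval $[2\pi k-\pi/3,\,2\pi k+\pi/3]$. On it, $y-\rho\sin y$ has negative derivative and changes sign. This gives $2m+1$ hyperbolic attracting equilibria of (17), which persist as fixed points of $\Pi$.

The vector field also points inward at $\pm Y$, so $\Pi$ maps $[-Y,Y]$ into itself for small ε. Convergence therefore requires $|\cot(\theta/2)|>jY$ initially. This is an arc of length at most $4/(jY)<\delta$. ∎

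**Corollary 2.** *For $S$ as in Section 2.1, the following are equivalent:*

*i) $K$ is constant;*

*ii) for some sequence $\epsilon\to0$, every reference is tracked almost globally;*

*iii) for some sequence $\epsilon\to0$, the circle map defined by (4) along every smooth closed curve $q$ is topologically conjugate to a Möbius transformation.*

*Proof.* Theorem 1 gives i) ⇒ ii). If $K$ is constant, so is $\lambda$, and (4) is a Riccati equation in the half-angle coordinate. This gives i) ⇒ iii), as in [3,6]. If $K$ is not constant, Corollary 1 contradicts both ii) and iii) for every small ε, because a Möbius transformation has at most one attracting fixed point. ∎

On a closed surface the failure can be avoided by moving the ε-point. The no-slip constraint in (2) does not depend on the metric, so the ε-point may be defined using a conformal metric of constant curvature. Such a metric exists by uniformization. References remain references by compactness, and Theorem 1 then applies to all of them for small ε.

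### 4.3 Example

The simulation in [2] uses $\epsilon=5\,\mathrm m$ and a curvature limit of $2.7\,\mathrm m^{-1}$. With these values, Theorem 1 applies on any surface of Section 2.1 with

$$|K|\le0.04\,\mathrm m^{-2},\qquad |\nabla K|\le4.9\times10^{-4}\,\mathrm m^{-3}.$$

On such ground, every reference within the curvature limit is tracked almost globally, however fast its curvature changes.

The references of Theorem 3 are much more extreme. They wind on the order of $\epsilon^{-3}$ times in each swing, far beyond what a steered car would do. Their role is to show that the guarantee of Section 3.3 is asymptotically optimal.

## 5 Conclusion

This paper determined when zero-error ε-trajectory tracking with a short geodesic look-ahead is almost global, on complete surfaces with $K$ and its derivatives bounded. For constant $K$, every forward reference of bounded curvature attracts all headings but one, provided the ε-point converges. For nonconstant $K$, the same holds up to a path curvature asymptotic to $C_*/(G^2\epsilon^7)$, and both the exponent and the constant are sharp. For the extremal references, the limiting dynamics are $y'=y-\rho\sin y$, and an attracting false orbit appears in the pitchfork bifurcation at $\rho=1$. The sharp results concern $\epsilon\to0$. Whether almost global tracking of all references at a single given ε forces constant curvature is not settled here.

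## Appendix A: Jacobi Field Calculations

This appendix proves (5) and (8). Let $X,H,V$ be the standard frame of the unit tangent bundle. The field $X$ generates the geodesic flow, $H$ moves the base point along $iT$ with $T$ parallel, and $V$ rotates $T$. All three preserve the Liouville volume. Under the assumptions on $S$, the geodesic flow over bounded times has bounded derivatives of each order. By (3), so do $j$ and $\lambda$.

**Proof of (5).** Since $\epsilon^2|K|\le1$, Sturm comparison gives

$$\sin s\le f\le\sinh s,\qquad f_s/f\ge\cot s .$$

This proves the first two bounds, and it also gives $f(s)/f(1)\le s/\sin1$.

Rotating $T$ about $q$ moves $\gamma(s)$ at a speed of at most $\epsilon\sinh(1-s)\le\epsilon(1-s)\sinh1$. Varying (3) gives

$$f(1)^2\,V\lambda=-\epsilon^2\int_0^1f^2\,V[K(\gamma(s))]\,ds .$$

Therefore

$$|V\lambda|\le G\epsilon^3\frac{\sinh1}{\sin^21}\int_0^1s^2(1-s)\,ds\le0.14\,G\epsilon^3.$$

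**Proof of (8).** Along the unit-speed geodesic from $x$ through $q$, let $J(s_0,s)$ be the Jacobi solution that vanishes at $s=s_0$ with slope $1$. Constancy of the Wronskian gives $J(s_0,s)=-J(s,s_0)$. Hence, at $(s_0,s)=(0,\epsilon)$,

$$J=\epsilon j,\qquad \epsilon J_s/J=\lambda,\qquad -\epsilon J_{s_0}/J=\lambda(x,-\xi).$$

The geodesic flow shifts both arguments equally, so

$$\epsilon X\log j=\lambda-\lambda(x,-\xi).$$

By (4), spinning on the spot moves $(q,T)$ along $W=j(\epsilon H+\lambda V)$. This field is the image of $V$ under the time-ε geodesic flow, so it is divergence free:

$$0=\operatorname{div}W=\epsilon Hj+\lambda Vj+jV\lambda=W\log j+jV\lambda .$$

The reference state $(q_r,T_r)$ has $\tau$-velocity $\epsilon X+cW$. Combining the last two identities gives (8).

## Appendix B: Expansion of the Two-Trailer Equation

This appendix proves (9). From (3),

$$f=s+O(\epsilon^2),\qquad f_s(1)-f(1)=-\epsilon^2\int_0^1sK(\gamma(s))f\,ds .$$

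Substituting $K(\gamma(s))=K(q)+\epsilon(s-1)\,dK(T)+O(\epsilon^2)$ gives

$$
j=1+O(\epsilon^2),\qquad \lambda=1-\frac{\epsilon^2}{3}K(q)+\frac{\epsilon^3}{12}dK(T)+O(\epsilon^4). \tag{21}
$$

The remainders keep their order after any fixed number of derivatives along $X,H,V$. The estimates for $A$ and for $\partial_z(Az)=A-\lambda_\theta\sin\theta$ follow at once.

The map $\lambda(\cdot)\mapsto b$ in (7) is linear and bounded from $C^{k+2}$ to $C^k$ of the circle. It sends $1$ to $1$, and $\mathrm e^{i\theta}$ to $1+\mathrm e^{i\theta}$. Apply it to (21) at the ε-point $q$ of $(x_r(\tau),\mathrm e^{i\psi}E(\tau))$. Moving $\nabla K$ from $q$ back to $x_r$ costs $O(\epsilon^4)$, so

$$
b=1-\frac{\epsilon^2}{3}K(q)+\operatorname{Re}\big(\bar a\mathrm e^{i\psi}(1+\mathrm e^{i\theta})\big)+O(\epsilon^4). \tag{22}
$$

At fixed $\psi$, the $\tau$-derivative of $(x_r,\mathrm e^{i\psi}E)$ is a horizontal vector of length ε, whatever the value of $c$. The remainder in (22) therefore stays $O(\epsilon^4)$ after one $\tau$-derivative and any fixed number of $\theta$-derivatives. For the same reason, $\partial_\tau K(q)=O(\epsilon)$ and $j_\tau=O(\epsilon^3)$.

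Finally, $\mathrm e^{i\theta}=(jz+i)/(jz-i)$. It follows that

$$
\theta_z=O(\langle z\rangle^{-2}),\quad \theta_{zz}=O(\langle z\rangle^{-3}),\quad \theta_\tau=O(\epsilon^3),\quad \theta_{z\tau}=O(\epsilon^3\langle z\rangle^{-2}),
$$

$$
\partial_z\mathrm e^{i\theta}=h+O(\epsilon^2\langle z\rangle^{-2}),\qquad \partial_z^2\mathrm e^{i\theta}=h_z+O(\epsilon^2\langle z\rangle^{-3}).
$$

Since $K(q)$ does not depend on $z$, the chain rule applied to (22) gives the remaining estimates in (9).
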